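# Learning from Group Comparisons: A Short Proof of the Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sample complexity theorem of Li, Cheng, Fujii, Hsieh and Hsieh for predicting team games with pairwise player interactions. Their bound is a minimum of two terms, each obtained from its own Rademacher complexity estimate. We derive both terms from one elementary computation. A small surrogate loss forces a margin, and a predictor with a margin tolerates Gaussian noise. The cost of that noise is a logarithm, and the two terms come from $\log(1+s)\le s$ and $\log(1+s)\le\sqrt s$. The only probabilistic inequalities needed are those of Markov, Chebyshev and Jensen. Under the same hypotheses, the new bound removes a factor $\sqrt{\log(2n)}$ from the first term and a factor $\sqrt n$ from inside the second.

## 1 Introduction

The strength of a team depends on how well its members play together. Li et al. [1] model this with a vector of individual scores and an interaction matrix of bounded nuclear norm. Their main result, Theorem 1 of [1], bounds the probability that the fitted model names the wrong winner of a new game.

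Its proof controls the surrogate risk uniformly over the model class, and draws on empirical process theory and random matrices to do so. The conclusion, however, concerns only the sign of the prediction. This suggests two questions:

- Can the theorem be proved from first principles, with no generalization bound used as a black box?
- Can a single argument give both terms of its minimum?

For the first question, we show that the hypotheses force a margin on the training games, and we prove the required margin bound in half a page. For the second, we note that the games are short vectors in a space whose dimension is at most the number of teams. One Gaussian computation uses both facts. The entire proof consists of Sections 4.1, 6.1 and 6.2. We also treat binary and noisy outcomes.

## 2 Problem Setting

There are $n$ players. A team is a vector $\boldsymbol e\in\{0,1\}^n$ with $L$ ones, so there are $N=\binom nL$ teams. A game is a pair of teams $g=(\boldsymbol e^+,\boldsymbol e^-)$. The test game $g$ and the training games $g_1,\dots,g_T$ are independent draws from an arbitrary distribution, and we ignore games of probability zero. For radii $w,\mathcal M>0$, the class $\mathcal F$ consists of the predictors

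$$f(g)=\boldsymbol w^\top(\boldsymbol e^+-\boldsymbol e^-)+(\boldsymbol e^+)^\top M\boldsymbol e^+-(\boldsymbol e^-)^\top M\boldsymbol e^-,\qquad \|\boldsymbol w\|_2\le w,\quad \|M\|_*\le\mathcal M .$$

An unknown $f^\circ\in\mathcal F$ determines the outcome $o=o(g)$ in one of two ways:

- Score differences: $o=f^\circ(g)$.
- Binary results: $o=\operatorname{sgn}f^\circ(g)$.

Write $y=\operatorname{sgn}o$, with $\operatorname{sgn}0=0$, and define

$$R(f)=\mathbb P(\operatorname{sgn}f(g)\ne y),\qquad R_\ell(f)=\mathbb E\,\ell(f(g),o),\qquad \hat R_\ell(f)=\frac1T\sum_{t=1}^T\ell(f(g_t),o_t).$$

The estimator $f^*$ is any minimizer of $\hat R_\ell$ over $\mathcal F$. This is problem (6) of [1].

The loss is nonnegative and convex in its first argument. For each game, it is $L_\ell$-Lipschitz and at most $\mathcal B$ on the interval $\{f(g):f\in\mathcal F\}$, which contains $0$. Put $m(o)=\inf_z\ell(z,o)$. The infimum of $R_\ell$ over all functions of the game is then $R_\ell^*=\mathbb E\,m(o)$. The loss is also a *surrogate*, in the sense used in [1, Section 8.2]:

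**Assumption 1.** *There is a constant $\kappa>0$ such that $R(f)\le\kappa\,(R_\ell(f)-R_\ell^*)$ for every real function $f$ of the game.*

In [1] this constant is called $L_\Psi$ and is absorbed into the $O(\cdot)$ notation. Section 7 shows that the theorem is false without a dependence on it.

The main theorem of [1] states that, for score differences and a loss with $\ell(z,z)=0$, with probability at least $1-\delta$,

$$R(f^*)\le\min\left\{O\!\left(\frac w{\sqrt T}+\mathcal M\sqrt{\frac{\log(2n)}T}\right),\ O\!\left(\sqrt{\frac{(w+\sqrt{nL}\,\mathcal M)\sqrt N}{T}}\right)\right\}+O\!\left(\sqrt{\frac{\log(1/\delta)}T}\right).\tag{1}$$

The hidden constants there depend on $\kappa$, $L_\ell$, $\mathcal B$ and $L$.

## 3 Related Work

**The original proof.** The only proof of (1) that we know is the one in [1]. It begins with the Rademacher risk bound of [2] and the contraction principle. The first term uses a complexity bound for nuclear norm balls [3]. The second splits the pairs of teams into frequently and rarely observed ones, following [4], and estimates the spectral norm of a random matrix. Calibration [5] then converts surrogate risk into prediction error. We use none of these complexity estimates, and we bypass the uniform deviation bound, Lemma 1 of [1].

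This also avoids a faulty step. For the second term, [1, Section 8.1] bounds $\sup_{\|\boldsymbol w\|_2\le w}\sum_{j,l}B_{jl}\,\boldsymbol w^\top(\boldsymbol e_j-\boldsymbol e_l)$ by $2w\sqrt L\,\|B\|_2$, where $j,l$ index teams and $B$ holds the random signs of the rarely observed pairs. For $L=1$ and $T$ games with no player in common, these two quantities are $w\sqrt{2T}$ and $2w$.

**Margin bounds.** Our Lemma 1 is a variant of known PAC-Bayes margin bounds, and its method is not new. Gaussian perturbation of a linear classifier comes from Langford and Shawe-Taylor [6] and McAllester [7]. The exponential moment is Catoni's [8]. The dimension-dependent form is due to Jin and Wang [9].

Biggs and Guedj [10] give a short derivation of the rate $K^2\log T/T$, where $K$ is the inverse normalized margin. That rate is not $O(K/\sqrt T)$ when $K$ is near $\sqrt T$, so we choose the noise level differently and use Chebyshev's inequality. Sharp dimension-free bounds, with much longer proofs, appear in [11]. Our contribution is the reduction of (1) to a margin statement, together with a tuning that yields both terms at once.

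**Other related work.** Sample complexity bounds for ranking with item features are given in [12], and for nuclear norm models with side information in [13]. For noisy outcomes we use the unbiased loss of [14], as [1] does.

## 4 Exploiting the margin

### 4.1 Reduction to a Linear Classifier

**Small loss forces a margin.** Fix a game with probability $p>0$ and outcome $o$, and a number $z$ with $\operatorname{sgn}z\ne\operatorname{sgn}o$. Let $f$ equal $z$ on this game and have loss within $\varepsilon$ of the infimum on every other game. Assumption 1 gives

$$p\le\kappa\,[\,p\,(\ell(z,o)-m(o))+\varepsilon\,].$$

Letting $\varepsilon\to0$ and using continuity in $z$, we obtain

$$\ell(z,o)-m(o)\ge1/\kappa\qquad\text{whenever } zo\le0.\tag{2}$$

For $o=0$ this would contradict the definition of $m$, so $y=\pm1$.

Set $\gamma=1/(2\kappa L_\ell)$. Then, for every $f\in\mathcal F$ and every game,

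$$\mathbb 1[\,yf(g)<\gamma\,]\le2\kappa\,\big(\ell(f(g),o)-m(o)\big).\tag{3}$$

Indeed, if $yf(g)\le0$, this follows from (2). If $0<yf(g)<\gamma$, then (2) at $z=0$ gives $\ell(f(g),o)-m(o)\ge1/\kappa-L_\ell\gamma=1/(2\kappa)$.

**The model is linear in at most $N$ dimensions.** Give $\mathbb R^n\times\mathbb R^{n\times n}$ the entrywise inner product, and put

$$\phi(\boldsymbol e)=(w\,\boldsymbol e,\ \mathcal M\,\boldsymbol e\boldsymbol e^\top),\qquad x=\phi(\boldsymbol e^+)-\phi(\boldsymbol e^-),\qquad A=\sqrt{Lw^2+L^2\mathcal M^2}.$$

The $N$ vectors $\phi(\boldsymbol e)$ have norm $A$ and nonnegative inner products. They span a space of dimension $d\le N$, which contains $x$. For $f\in\mathcal F$, let $\theta_f$ be the orthogonal projection of $(\boldsymbol w/w,\ M/\mathcal M)$ onto this space. Since $\|M\|_F\le\|M\|_*$,

$$f(g)=\langle\theta_f,x\rangle,\qquad\|\theta_f\|\le\sqrt2,\qquad\|x\|\le\sqrt2\,A.\tag{4}$$

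### 4.2 Sample Complexity Analysis

The probabilistic part of the argument is the following lemma. It and the theorems are proved in Section 6.

**Lemma 1.** *Let $u,u_1,\dots,u_T$ be i.i.d. vectors in the unit ball of $\mathbb R^d$. Let $K>0$, $\delta\in(0,1)$ and $\eta=\min\{K,\sqrt{K\sqrt d}\}/\sqrt T$. With probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le K$ satisfies*

$$\mathbb P_u(\langle\theta,u\rangle\le0)\le\frac2T\sum_{t=1}^T\mathbb 1[\langle\theta,u_t\rangle<2]+4\eta+\frac{2\log(1/\delta)}T.$$

For group comparisons we take

$$K=8\kappa L_\ell A\ \le\ 8\kappa L_\ell\sqrt L\,(w+\sqrt L\,\mathcal M).\tag{5}$$

**Theorem 1.** *(Score differences). Let $\delta\in(0,1)$. In the setting of Section 2, suppose that:*

- *the outcomes are $o=f^\circ(g)$;*
- *the loss satisfies $\ell(z,z)=0$.*

*Then, with probability at least $1-\delta$, every minimizer $f^*$ satisfies*

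$$R(f^*)\le4\min\left\{\frac K{\sqrt T},\ \sqrt{\frac{K\sqrt N}T}\right\}+\frac{2\log(1/\delta)}T.$$

*In particular (1) holds, with constants that depend only on $\kappa$, $L_\ell$ and $L$.*

When only the winner is recorded, the training loss need not vanish, and it enters the bound.

**Theorem 2.** *(Binary results). Let $\delta\in(0,1)$ and $o=\operatorname{sgn}f^\circ(g)$. With probability at least $1-\delta$, every minimizer $f^*$ satisfies*

$$R(f^*)\le4\kappa\big(\hat R_\ell(f^*)-R_\ell^*\big)+4\min\left\{\frac K{\sqrt T},\ \sqrt{\frac{K\sqrt N}T}\right\}+(1+2\kappa\mathcal B)\sqrt{\frac{2\log(2/\delta)}T}.$$

By (5), this implies Theorem 2 of [1], in which $\delta$ is a constant. Assumption 1 is easy to check, because it follows from (2) by taking expectations. For binary results, the hinge, squared hinge and squared losses have $\kappa=1$, and the logistic loss has $\kappa=1/\log2$.

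Finally, suppose that we observe $\tilde o_t$, obtained by flipping $y_t\in\{\pm1\}$ independently with probability $\rho_f<1/2$. Put $\beta=1-2\rho_f$.

**Theorem 3.** *(Noisy comparisons). Let $\delta\in(0,1)$, and let $f^*$ minimize $\sum_t(f(g_t)-\tilde o_t)^2$ over $\beta\mathcal F$, as in problem (9) of [1]. With probability at least $1-\delta$,*

$$R(f^*)\le\min_{h\in\mathcal F}\mathbb E(h(g)-y)^2+8A\Big(A+\frac1\beta\Big)\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt T}.$$

For each fixed noise level, this recovers the noisy guarantee of [1], whose precise form is Theorem 4 there. We do not recover the dependence on $\rho_f$ displayed in [1]. Section 7 shows that it cannot hold uniformly as $\rho_f\to1/2$.

## 5 Conclusions

The main theorem of [1] is a margin bound for a linear classifier in at most $N$ dimensions. Seen this way, both of its terms follow from one Gaussian change of measure. The nuclear norm enters only through $\|M\|_F\le\|M\|_*$, so the same guarantees hold for the larger class with a Frobenius norm constraint.

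## 6 Appendix: Proofs

### 6.1 Proof of Lemma 1

We may assume $\eta\le1$, since the claim is otherwise trivial. For $v\in\mathbb R^d$ let

$$p(v)=\mathbb P_u(\langle v,u\rangle<1),\qquad\hat p(v)=\frac1T\sum_{t=1}^T\mathbb 1[\langle v,u_t\rangle<1].$$

**One good event.** By independence,

$$\mathbb E\,e^{-T\hat p(v)}=\big(1-(1-e^{-1})p(v)\big)^T\le e^{-Tp(v)/2}.$$

Let $\pi$ be the density of $\mathcal N(0,\tau I_d)$, where $\tau=\eta+K^2/d$. Then

$$Z=\int e^{T(p(v)/2-\hat p(v))}\,\pi(v)\,dv$$

has expectation at most $1$. By Markov's inequality, $Z\le1/\delta$ with probability at least $1-\delta$. Fix such a sample and any $\theta$ with $\|\theta\|\le K$.

**Change of measure.** Let $V\sim\mathcal N(\theta,\eta I_d)$ have density $q$. Writing $Z$ as an expectation over $V$ and applying Jensen's inequality,

$$\log\frac1\delta\ \ge\ \log\mathbb E_V\!\left[e^{T(p(V)/2-\hat p(V))}\frac{\pi(V)}{q(V)}\right]\ \ge\ T\,\mathbb E_V\!\left[\frac{p(V)}2-\hat p(V)\right]-\mathbb E_V\log\frac{q(V)}{\pi(V)}.$$

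Since $\|\theta\|^2+d\eta\le d\tau$, the formula for the Gaussian density gives

$$2\,\mathbb E_V\log\frac{q(V)}{\pi(V)}=d\log\frac\tau\eta-d+\frac{\|\theta\|^2+d\eta}\tau\le d\log\Big(1+\frac{K^2}{d\eta}\Big)\le\frac{\min\{K^2,K\sqrt d\}}\eta=T\eta.$$

The last inequality uses $\log(1+s)\le\min\{s,\sqrt s\}$ and $\eta\le1$. Therefore

$$\mathbb E_V\,p(V)\le2\,\mathbb E_V\,\hat p(V)+\eta+\frac{2\log(1/\delta)}T.\tag{6}$$

**Removing the noise.** For a fixed vector $a$ in the unit ball, $\langle V-\theta,a\rangle$ has mean $0$ and variance at most $\eta$. By Chebyshev's inequality, it lies in $(-1,1)$ except with probability at most $\eta$. When it does, $\langle\theta,a\rangle\le0$ implies $\langle V,a\rangle<1$, and $\langle V,a\rangle<1$ implies $\langle\theta,a\rangle<2$. Averaging over $a=u$ and over $a=u_1,\dots,u_T$, respectively,

$$\mathbb P_u(\langle\theta,u\rangle\le0)\le\mathbb E_V\,p(V)+\eta,\qquad\mathbb E_V\,\hat p(V)\le\frac1T\sum_{t=1}^T\mathbb 1[\langle\theta,u_t\rangle<2]+\eta.$$

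Combining these with (6) proves the lemma. ∎

### 6.2 Proof of Theorem 1

Put $u=yx/(\sqrt2A)$ and $\theta=(2\sqrt2A/\gamma)\,\theta_f$. By (4), we have $\|u\|\le1$, $\|\theta\|\le4A/\gamma=K$ and $\langle\theta,u\rangle=2yf(g)/\gamma$. Now apply Lemma 1, together with (3) and $d\le N$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$R(f)\le\frac{4\kappa}T\sum_{t=1}^T\big(\ell(f(g_t),o_t)-m(o_t)\big)+4\min\left\{\frac K{\sqrt T},\sqrt{\frac{K\sqrt N}T}\right\}+\frac{2\log(1/\delta)}T.\tag{7}$$

Since $\ell(z,z)=0$, we have $m=0$ and $\hat R_\ell(f^*)\le\hat R_\ell(f^\circ)=0$. The sum therefore vanishes at $f^*$, which gives the stated bound.

The last term of (7) may be replaced by its square root. If that term is at most $1$, the replacement increases it, and otherwise the resulting bound exceeds $1$. Substituting (5) now gives (1). ∎

### 6.3 Proof of Theorem 2

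Theorems 2 and 3 use McDiarmid's inequality [15]. If a function $\Delta$ of $T$ independent variables changes by at most $b/T$ when one variable is changed, then $\Delta\le\mathbb E\Delta+b\sqrt{\log(1/\delta)/(2T)}$ with probability at least $1-\delta$.

We have $0\le m(o)\le\ell(0,o)\le\mathcal B$. Hence, with probability at least $1-\delta/2$,

$$\frac1T\sum_{t=1}^Tm(o_t)\ge R_\ell^*-\mathcal B\sqrt{\frac{\log(2/\delta)}{2T}}.$$

The derivation of (7) applies to both kinds of outcome. Use it with $\delta/2$, replace its last term by the square root, and insert this estimate. ∎

### 6.4 Proof of Theorem 3

The function $h^*=f^*/\beta$ minimizes

$$\hat Q(h)=\frac1T\sum_{t=1}^T\Big(h(g_t)^2-\frac2\beta\,\tilde o_th(g_t)+1\Big)$$

over $\mathcal F$. Since $\mathbb E[\tilde o_t\mid g_t]=\beta y_t$, the mean of $\hat Q(h)$ is $Q(h)=\mathbb E(h(g)-y)^2\ge R(h)$. By (4), for all $h\in\mathcal F$,

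$$|\hat Q(h)-Q(h)|\le\Delta:=2\,\Big\|\frac1T\sum_tx_tx_t^\top-\mathbb E\,xx^\top\Big\|_F+\frac{2\sqrt2}\beta\,\Big\|\frac1T\sum_t\tilde o_tx_t-\mathbb E\,\tilde ox\Big\|.$$

An average of $T$ i.i.d. vectors of norm at most $r$ has mean squared deviation at most $r^2/T$. Thus $\mathbb E\Delta\le H/\sqrt T$, where $H=4A^2+4A/\beta$. Changing one observation changes $\Delta$ by at most $2H/T$. So, with probability at least $1-\delta$,

$$\Delta\le H\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt T}.$$

Finally, $R(f^*)=R(h^*)\le Q(h^*)\le\min_{\mathcal F}Q+2\Delta$. ∎

## 7 Appendix: The role of the constants

The proofs above do not depend on this section. Here opposing teams are disjoint, as in [1, Section 2]. The choice $\boldsymbol w=w\boldsymbol e^+/\sqrt L$ and $M=\mathcal M\boldsymbol e^+(\boldsymbol e^+)^\top/L$ gives $f(g)=w\sqrt L+\mathcal ML\ge A$. Hence the feasible predictions for each game include $[-A,A]$.

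**Another way to obtain the second term.** If $yz>0$, convexity at the points $-yA$, $0$, $z$ gives $\ell(z,o)\ge\ell(0,o)-(\mathcal B/A)|z|$. So $\mathcal B/A$ can replace $L_\ell$ in the proof of (3), and Theorems 1 and 2 hold with

$$K=8\kappa\min\{L_\ell A,\mathcal B\}\le8\kappa\sqrt{L_\ell\mathcal BA}.$$

When constants may depend on $\mathcal B$, as in [1], the second term of (1) therefore holds with $N$ replaced by $1$. For the usual losses, $\mathcal B$ itself grows with $A$.

**The dependence on $\kappa$ is necessary.** Take $L=1$, $n=4T$, $w=\mathcal M=1$ and $\ell(z,o)=|z-o|$, so that $L_\ell=1$ and $\mathcal B\le4$. Draw games uniformly from the $2T$ pairs $(2i-1,2i)$. Let $f^\circ$ have $M=0$, score $(2T)^{-1/2}$ for odd players, and score $0$ for even players.

Negating the scores of all unobserved players gives a feasible predictor with zero training loss and error at least $1/2$. With constants independent of $\kappa$, the right side of (1) would tend to $0$.

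**The dependence on the noise level.** For the squared loss, $L_\ell\ge2(A+1)$ and $\mathcal B\ge(A+1)^2$. Hence

$$A(A+1/\beta)\le\beta^{-1}\min\{L_\ell A,\mathcal B\}\le\beta^{-1}\sqrt{L_\ell\mathcal BA}.$$

Theorem 3 thus gives both terms of the minimum in [1, Theorem 4], as well as its confidence term, each with a factor $1/\beta$.

The second term in [1] carries only $\beta^{-1/2}$, which cannot hold uniformly in $\beta$. Take one repeated game between two players, with $w=\mathcal M=1$ and $\beta=T^{-3/4}$. The approximation term is zero, so the claimed bound is $O(T^{-1/8})$ for fixed $\delta$. But $f^*$ has the sign of $\sum_t\tilde o_t$, whose mean is $\pm T^{1/4}$ and whose standard deviation is asymptotic to $\sqrt T$. By the central limit theorem, $R(f^*)=1$ with probability tending to $1/2$.
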